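# On the 1-Norm of Block and Low-Rank Generalized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fampa and Lee showed that every real matrix of rank $r$ has a generalized inverse that is confined to an $r\times r$ block and has (vector) 1-norm within a factor $r^2$ of the minimum. We study how far this factor can be reduced. For $k\times k$ blocks, with $r+\sqrt r\le k\le r^{2-\epsilon}$ and $\epsilon>0$ fixed, the best possible factor is $\Theta(r\sqrt k/(k-r))$. In particular, no choice of an $r\times r$ block guarantees a factor $o(r)$. If we only require rank at most $k$, where $r\le k\le r^2$, the best factor is between $\Omega(r/\sqrt{k\ln(2k/r)})$ and $O(r/\sqrt k)$. The lower bound is the true order for $k\le r\exp((\ln r)^{1/7})$.

## 1. Introduction

A generalized inverse $H$ of $A$ solves every consistent system $Ax=b$ via $x=Hb$. When there are many right-hand sides, we would like $H$ to be sparse, to have low rank, and to have small entries. For $A$ of rank $r$, [9] obtained such an $H$ by inverting an $r\times r$ submatrix of locally maximum absolute determinant. Its 1-norm is within a factor $r^2$ of the minimum. That paper asked whether its analysis is tight, and whether the submatrix can be chosen better. [21] repaired a step of the proof and showed that the factor is essentially tight for the local search. It is still the guarantee quoted in [2].

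Two relaxations have been studied under the additional requirement that $AH$ be symmetric. [11] explored computationally the trade-off between rank and 1-norm. [10] allowed $k\ge r$ nonzero rows and obtained the factor $\sqrt{kr/(k-r+1)}$. In our setting, applying the argument of [10] to both rows and columns gives the factor $kr/(k-r+1)$, which is never below $r$. We give lower bounds that hold for every method of choosing $H$, and constructions that match them in the ranges stated above.

**Notation:** $\|H\|_1$ and $\|H\|_{\max}$ are entrywise norms, $\|H\|_F$ is the Frobenius norm, and $\|H\|$ is the spectral norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The Euclidean norm of a vector is $|x|$, and $V_S$ consists of the rows of $V$ indexed by $S$. A *Gaussian matrix* has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants, which may change from line to line.

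### 1.1. Generalized inverses

Let $A$ be a real matrix of rank $r\ge1$. A *generalized inverse* of $A$ is an $H$ with $AHA=A$. It has rank at least $r$, with equality exactly when it is *reflexive*, that is, when $HAH=H$ (see [9]). If $A=UM^{-1}V^\top$, where $U$ and $V$ have $r$ linearly independent columns, then
$$AHA=A\iff V^\top HU=M. \tag{1}$$
Let $z(A):=\min\{\|H\|_1: AHA=A\}$. Because (1) has $r^2$ equations, some minimizer has at most $r^2$ nonzeros.

We call a matrix *$k$-block* if it has at most $k$ nonzero rows and at most $k$ nonzero columns. By (1), the $r$-block generalized inverses are exactly those of [9].

### 1.2. Two worst-case ratios

For $k\ge r$, let $\beta(r,k)$ be the least $\beta$ such that every rank-$r$ matrix $A$, of any size, has a $k$-block generalized inverse with $\|H\|_1\le\beta z(A)$. Define $\rho(r,k)$ in the same way, with "rank at most $k$" in place of "$k$-block". Then $1\le\rho\le\beta$, both are nonincreasing in $k$, and both equal 1 for $k\ge r^2$. Passing from $A$ to $\operatorname{diag}(A,\lambda I)$, with $\lambda\to\infty$, shows that both are nondecreasing in $r$.

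**Theorem 1.** For $0<\epsilon\le1$ and $r+\sqrt r\le k\le r^{2-\epsilon}$,
$$c\,\epsilon^2\,\frac{r\sqrt k}{k-r}\ \le\ \beta(r,k)\ \le\ 9\,\frac{r\sqrt k}{k-r}.$$
For $r\le k\le r+\sqrt r$, we have $\beta(r,k)\ge cr$.

**Theorem 2.** For $r\le k\le r^2$,
$$\frac{c\,r}{\sqrt{k\ln(2k/r)}}\ \le\ \rho(r,k)\ \le\ \frac{9r}{\sqrt k}.$$
If also $k\le r\exp((\ln r)^{1/7})$, then $\rho(r,k)\le Cr/\sqrt{k\ln(2k/r)}$.

So in the worst case, reflexivity alone costs $\Theta(\sqrt r)$, while the construction of [9] costs $\Omega(r)$ however the submatrix is chosen. A constant factor requires rank $\Omega(r^2/\ln r)$, nearly what linear optimization already provides. Finally, the logarithm in Theorem 2 cannot be removed, and $\beta/\rho$ is unbounded even for $k\ge2r$.

### 1.3. Gaussian matrices

We use four known facts.

* **(G1)** [1] If $\xi$ is a centered Gaussian vector, $\zeta$ is independent of $\xi$, and $\mathcal C$ is convex and symmetric about 0, then $\Pr(\xi+\zeta\in\mathcal C)\le\Pr(\xi\in\mathcal C)$.
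* **(G2)** [5] For an $n\times p$ Gaussian matrix $G$ and $s\ge0$, $\Pr(\|G\|>\sqrt n+\sqrt p+s)\le e^{-s^2/2}$.
* **(G3)** [4], [14, Prop. 10.4] If moreover $2\le p\le n-4$ and $0<\epsilon\le1$, then $\Pr\big(\sigma_p(G)\le\epsilon\frac{n-p+1}{e\sqrt n}\big)\le\epsilon^{n-p+1}$.
* **(G4)** [20] For a $k\times k$ Gaussian matrix $G$ and $1\le l\le k/2$, $\Pr(\sigma_{k+1-l}(G)>Cl/\sqrt k)\le Ce^{-cl^2}$.

## 2. Sparse generalized inverses and two constructions

We start from a 1-norm minimizer $H^*$ with support $\Omega$, where $|\Omega|\le r^2$. Take $M=I$ in (1), let $v_i^\top$ and $u_j^\top$ be the rows of $V$ and $U$, and put $z:=z(A)$. For $l=(i,j)\in\Omega$, let
$$w_l:=|h^*_l|/z,\qquad a_l:=\operatorname{sign}(h_l^*)v_i,\qquad b_l:=u_j.$$
Then $\sum w_l=1$ and $z\sum w_la_lb_l^\top=I$. Hence $P:=\sum w_la_la_l^\top$ and $Q:=\sum w_lb_lb_l^\top$ are positive definite. With $x_l:=P^{-1/2}a_l$ and $y_l:=Q^{-1/2}b_l$, we have
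$$\sum w_lx_lx_l^\top=\sum w_ly_ly_l^\top=I.$$
By Cauchy–Schwarz, $\Theta:=\sum w_lx_ly_l^\top$ satisfies $\|\Theta\|\le1$, so $\|\Theta\|_F\le\sqrt r$.

We say that $G\in\mathbb R^{\Omega\times\Omega}$ *represents* $E$ if $\sum g_{ll'}x_ly_{l'}^\top=E$. If $G$ represents $\Theta$, then
$$H:=z\sum_{l,l'}g_{ll'}\operatorname{sign}(h^*_l)\,e_{i(l)}e_{j(l')}^\top$$
satisfies (1), and $\|H\|_1\le z\|G\|_1$. Its rank and its numbers of nonzero rows and columns are at most those of $G$. So it suffices to represent $\Theta$.

Part (a) of the next lemma is the greedy removal argument of [15, 3].

**Lemma 3.** Let $k\ge r$.

(a) For every $B\succeq0$, there is a list of $k$ of the $x_l$, with repetitions allowed, for which $\Gamma:=\sum x_lx_l^\top$ is nonsingular and $\operatorname{trace}(B\Gamma^{-1})\le 2\operatorname{trace}(B)/(k-r+1)$. The same holds for the $y_l$.

(b) Every $E\in\mathbb R^{r\times r}$ is represented by a $k$-block $G$ of rank at most $r$ with $\|G\|_1\le\frac{2k}{k-r+1}\|E\|_F$.

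*Proof.* (a) Let $D:=|\Omega|+k$, and start with $\lceil Dw_l\rceil$ copies of each $x_l$. This list has length between $D$ and $2D$, and $\Gamma\succeq DI$.

Suppose that the current length is $n>r$, and let $f:=\operatorname{trace}(B\Gamma^{-1})$. Deleting a member $x$ increases $f$ by
$$\frac{x^\top\Gamma^{-1}B\Gamma^{-1}x}{1-x^\top\Gamma^{-1}x},$$
provided that the denominator is positive. The numerators are nonnegative and sum to $f$. The denominators are nonnegative and sum to $n-r$. So some deletion keeps $\Gamma$ nonsingular and multiplies $f$ by at most $(n-r+1)/(n-r)$. These factors telescope to at most $2D/(k-r+1)$.

(b) Apply (a) to the $x_l$ with $B=EE^\top$, obtaining an $r\times k$ matrix $X$ and $\Gamma_X=XX^\top$. Then apply it to the $y_l$ with $B=E^\top\Gamma_X^{-1}E$, obtaining $Y$ and $\Gamma_Y$. The matrix $G:=X^\top\Gamma_X^{-1}E\Gamma_Y^{-1}Y$ satisfies $XGY^\top=E$ and
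$$\|G\|_F^2=\operatorname{trace}(E^\top\Gamma_X^{-1}E\Gamma_Y^{-1})\le\frac{4\|E\|_F^2}{(k-r+1)^2}.$$
Now use $\|G\|_1\le k\|G\|_F$, and merge repeated indices. ∎

**Theorem 4.** Let $A$ have rank $r$.

(a) For $k\ge r$, there is a reflexive $k$-block generalized inverse with $\|H\|_1\le\frac{2k\sqrt r}{k-r+1}z(A)$.

(b) For $2r\le k\le r^2$, there is a $k$-block generalized inverse with at most $r^2$ nonzeros and $\|H\|_1\le\frac{9r}{\sqrt k}z(A)$.

*Proof.* For (a), apply Lemma 3(b) to $\Theta$.

For (b), if $k<4r$, then (a) with a $2r$-block gives the factor $4\sqrt r\le8r/\sqrt k$. Otherwise, draw $n:=k-2r\ge k/2$ independent indices with probabilities $\pi_l\propto w_l(1+|x_l|^2/r)$. Let $G_0$ be the average of the corresponding matrices $(w_l/\pi_l)e_le_l^\top$, and let it represent $\Theta_0$. Then $\mathbb E\|G_0\|_1=1$, $\mathbb E\Theta_0=\Theta$, and
$$\mathbb E\|\Theta-\Theta_0\|_F^2\le\frac1n\sum_l\frac{w_l^2}{\pi_l}|x_l|^2|y_l|^2\le\frac{2r^2}{n}\le\frac{4r^2}{k}.$$
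Add to $G_0$ the $2r$-block representation of $\Theta-\Theta_0$ from Lemma 3(b). The sum is $k$-block, with expected 1-norm at most $1+8r/\sqrt k\le9r/\sqrt k$.

In either case, minimizing the 1-norm within the chosen block gives a solution with at most $r^2$ nonzeros. ∎

Theorem 4 gives the upper bound of Theorem 1. It also gives $\rho(r,k)\le9r/\sqrt k$, where for $k<2r$ we use the reflexive $2r$-block solution.

## 3. Lower bounds for blocks

### 3.1. Large blocks

Our first examples are built from the nearly orthogonal vectors of [6]. Such vectors are used in [10] to bound a one-sided certificate. Here we arrange for the losses on rows and on columns to multiply.

**Theorem 5.** For $0<\epsilon\le1$ and $r\le k\le r^{2-\epsilon}$, we have $\beta(r,k)\ge c\,\epsilon^2r/\sqrt k$.

*Proof.* Let $q:=\lceil2\sqrt k\rceil\le3\sqrt k$. Because $\beta\ge1$, we may assume that $r/q\ge16$. Choose a prime $\ell$ with $\frac12\sqrt{r/q}\le\ell\le\sqrt{r/q}$. Then $\ell^6\ge12\ell^2\ge r/\sqrt k\ge r^{\epsilon/2}$. So $D:=\lfloor12/\epsilon\rfloor$ satisfies $\ell^{D+1}\ge r\ge q$.

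Take $q$ distinct polynomials of degree at most $D$ over $\mathbb F_\ell$. Let $g_1,\dots,g_q\in\mathbb R^{\ell^2}$ be the indicator vectors of their graphs, scaled to unit length. Then $|g_a^\top g_b|\le\mu:=D/\ell$ for $a\ne b$. We identify their span isometrically with $\mathbb R^p$, and note that $qp\le r$.

Let $V$ and $U$ have rows indexed by $(a,b)\in\{1,\dots,q\}^2$, namely
$$v_{ab}:=e_a\otimes g_b,\qquad u_{ab}:=e_b\otimes g_a.$$
Both have full column rank $qp$. So there is an $H_0$ with $\|H_0-I\|_1\le\frac12$ for which $M:=V^\top H_0U$ is nonsingular. The matrix $A:=UM^{-1}V^\top$ has rank $qp$, and $z(A)\le q^2+\frac12$.

Let $H$ be a $k$-block generalized inverse of $A$. Let $\mathcal D$ be the set of $(a,b)$ for which both row $(a,b)$ and column $(a,b)$ of $H$ vanish. Then $|\mathcal D|\ge q^2-2k\ge q^2/2$. Put
$$W:=\sum_{(a,b)\in\mathcal D}v_{ab}u_{ab}^\top,\qquad Y:=VWU^\top.$$
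The entry of $Y$ in row $(a,b')$ and column $(a',b)$ is $(g_{b'}^\top g_b)(g_a^\top g_{a'})$ if $(a,b)\in\mathcal D$, and is 0 otherwise. Hence $\|Y\|_{\max}\le1$ and $\operatorname{trace}(Y)=|\mathcal D|$.

If $H$ is nonzero in that position and $(a,b)\in\mathcal D$, then $b'\ne b$ and $a'\ne a$. So the entries of $Y$ on the support of $H$ are at most $\mu^2$ in absolute value. By (1),
$$\mu^2\|H\|_1\ge\langle Y,H\rangle=\langle W,M\rangle=\langle Y,H_0\rangle\ge\frac{q^2-1}{2}.$$
Therefore $\beta(r,k)\ge\beta(qp,k)\ge1/(3\mu^2)\ge c\,\epsilon^2r/\sqrt k$. ∎

### 3.2. Small blocks

For $k$ near $r$, we take $U$ and $V$ at random. Every choice of $k$ rows then has many small singular values, which forces $\|H\|_F$ to be large. The main work is to show that $\|H\|_1$ is larger than this Frobenius bound by a further factor of order $r$.

**Lemma 6.** Let $X,Y$ be independent $N\times p$ Gaussian matrices. Let $B$ be a fixed $N\times N$ matrix with $\sigma_n(B)\ge1$, where $n\ge4p$. Then, for $\epsilon>0$,
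$$\Pr\big(\|X^\top BY\|_F\le\epsilon p\sqrt n\big)\le(4\epsilon)^{p^2}.$$

*Proof.* Given $Y$, the rows of $X^\top BY$ are independent Gaussian vectors with covariance $Y^\top B^\top BY\succeq W^\top W$, where $W$ is an $n\times p$ Gaussian matrix. So, for $\lambda>0$,
$$\mathbb E\,e^{-\lambda\|X^\top BY\|_F^2/2}\le\lambda^{-p^2/2}\,\mathbb E\det(W^\top W)^{-p/2}.$$
The determinant is a product of independent $\chi^2_\nu$ variables, $n-p<\nu\le n$. Each satisfies $\mathbb E(\chi_\nu^2)^{-p}=\prod_{j=1}^p(\nu-2j)^{-1}\le(n/4)^{-p}$. By Cauchy–Schwarz, the right-hand side is at most $(\lambda n/4)^{-p^2/2}$. Markov's inequality with $\lambda=1/(\epsilon^2n)$ gives the bound $(4e\epsilon^2)^{p^2/2}\le(4\epsilon)^{p^2}$. ∎

**Definition 7.** A subspace $\mathcal L\subseteq\mathbb R^k$ is *$(b,\kappa)$-spread* if there is a set $\mathcal I_0$ of coordinates such that
$$|x_{\mathcal I_0}|\ge\kappa|x|\qquad\text{and}\qquad|x_{\mathcal J}|\le\tfrac14|x_{\mathcal I_0}|$$
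for all $x\in\mathcal L$ and all $\mathcal J\subseteq\mathcal I_0$ with $|\mathcal J|\le b$.

**Lemma 8.** There are absolute constants $\delta\in(0,\frac14]$ and $\eta,\kappa>0$ such that, for large $k$, a uniformly random subspace of $\mathbb R^k$ of dimension $2\le p\le\delta k$ is $(\lceil\eta k\rceil,\kappa)$-spread with probability at least $1-3e^{-8k}$.

*Proof.* Realize the subspace as the range of a $k\times p$ Gaussian matrix $G$. By (G2), $\|G\|\le6\sqrt k$ except with probability $e^{-8k}$. Apply (G3), with $\epsilon=e^{-36}$, to the at most $2^k$ submatrices with $\lceil k/2\rceil$ rows. Except with probability $e^{-8k}$, all of them have $\sigma_p\ge4\theta\sqrt k$, for an absolute constant $\theta>0$.

Let $b:=\lceil\eta k\rceil$ and $n:=\lceil128/\theta^2\rceil$. Choose $\eta$ and $\delta$ so small that, for large $k$, we have $\sqrt b+\sqrt p\le\theta\sqrt k/2$ and $nb\le k/2$, and there are at most $e^{\theta^2k/16}$ sets of at most $b$ coordinates.

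Call such a set $\mathcal J$ *bad* if $\|G_{\mathcal J}\|>\theta\sqrt k$. By (G2), this has probability at most $e^{-\theta^2k/8}$, and these events are independent for disjoint sets. So $n$ disjoint bad sets exist with probability at most $e^{-n\theta^2k/16}\le e^{-8k}$.

Outside the three exceptional events, delete a maximal family of disjoint bad sets. What remains is a set $\mathcal I_0$ of at least $k/2$ coordinates with no bad subset. For $x=G\xi$ with $|\xi|=1$, we have $|x|\le6\sqrt k$, $|x_{\mathcal I_0}|\ge4\theta\sqrt k$, and $|x_{\mathcal J}|\le\theta\sqrt k$. Take $\kappa:=2\theta/3$. ∎

The next proof discards heavy rows and columns, as in the analysis of tensor products of codes [7].

**Lemma 9.** Let $O=(O_1,O_2)$ and $O'=(O_1',O_2')$ be $k\times r$ matrices with orthonormal columns, where $O_1,O_1'$ have $d$ columns. Suppose that $\mathcal L:=\ker O_2^\top$ and $\mathcal L':=\ker O_2'^\top$ are $(b,\kappa)$-spread. If $O^\top HO'=\operatorname{diag}(Z,0)$ with $Z$ of order $d$, then
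$$\|H\|_1\ge\frac{\kappa^2b}{11}\|Z\|_F.$$

*Proof.* Let $t:=\|H\|_1$. Obtain $\mathcal I$ from $\mathcal I_0$ by removing the indices of the $b$ rows of $H$ of greatest 1-norm. Rows indexed by $\mathcal I$ have 1-norm at most $t/b$. For $x\in\mathcal L$ and $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\le b$,
$$|x_{\mathcal I}|\ge\tfrac34\kappa|x|,\qquad|x_{\mathcal J}|\le\tfrac13|x_{\mathcal I}|.\tag{2}$$
Define $\mathcal I'$ likewise from $\mathcal L'$ and the columns of $H$, and let $F:=H[\mathcal I,\mathcal I']$.

Let $K$ and $K'$ be orthonormal bases of $\ker O^\top$ and $\ker O'^\top$. Then $(O_1,K)$ is an orthonormal basis of $\mathcal L$, and for some $B,B'$,
$$H=O_1ZO_1'^\top+KB+B'K'^\top.\tag{3}$$
Let $P$ and $P'$ be the orthogonal projections onto the restrictions of $\mathcal L$ to $\mathcal I$ and of $\mathcal L'$ to $\mathcal I'$. By (3), $(I-P)F(I-P')=0$, so $\|F\|_F\le\|PF\|_F+\|FP'\|_F$.

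Split a column $f$ of $F$ into its $b$ entries of greatest absolute value and the rest. The rest has Euclidean norm at most $\|f\|_1/\sqrt b$, so (2) gives $|Pf|\le|f|/3+\|f\|_1/\sqrt b$. Because $\sum_f\|f\|_1^2\le t^2/b$, we get $\|PF\|_F\le\|F\|_F/3+t/b$. The same bound holds for $FP'$. Hence $\|F\|_F\le6t/b$.

Let $L$ consist of the first $d$ rows of the pseudoinverse of $(O_1,K)_{\mathcal I}$, and define $L'$ likewise. By (2), $\|L\|,\|L'\|\le4/(3\kappa)$. By (3), $Z=LFL'^\top$. So $\|Z\|_F\le11t/(\kappa^2b)$. ∎

**Theorem 10.** For $r\le k\le2r$, we have $\beta(r,k)\ge\dfrac{c\,r^{3/2}}{k-r+\sqrt r}$.

*Proof.* We may assume that $r$ is large. Write $k=r+d$. By Theorem 5 and monotonicity in $k$, it suffices to treat $C_0\sqrt r\le d\le\delta r/2$, where $\delta$ is from Lemma 8 and $C_0$ is a large constant.

Let $U,V$ be independent $5r\times r$ Gaussian matrices, and let $M:=V^\top U$ and $A:=UM^{-1}V^\top$. The identity is a generalized inverse of $A$, so $z(A)\le5r$. For sets $S,T$ of $k$ indices, let $\mathcal E$ be the event that $V_S^\top HU_T=M$ for some $k\times k$ matrix $H$ with $\|H\|_1\le t$. There are at most $4^{5r}\le e^{7r}$ pairs $(S,T)$. So it suffices to show that $\Pr(\mathcal E)\le Ce^{-8r}$ when $t=c_0r^{5/2}/d$, for a small constant $c_0$.

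Take singular value decompositions $V_S=O\Sigma Q^\top$ and $U_T=O'\Sigma'Q'^\top$, with the $d$ smallest singular values placed first. Let $\sigma:=\sigma_{r-d+1}(V_S)$ and $\sigma':=\sigma_{r-d+1}(U_T)$. Choose a set $R$ of $r$ indices outside $S\cup T$, and condition on the rows of $U$ and $V$ outside $R$. Then $G:=V_RQ$ and $G':=U_RQ'$ are independent Gaussian matrices. For a fixed matrix $M_0$, the event $\mathcal E$ says that
$$\Sigma^{-1}(M_0+G^\top G')\Sigma'^{-1}\in\mathcal C:=\{O^\top HO':\|H\|_1\le t\}.$$

Let $\Pi:=\operatorname{diag}(I_d,0)$. Because $\Sigma^{-2}\succeq\sigma^{-2}\Pi$, the matrix $\Sigma^{-1}G^\top$ is distributed as $\sigma^{-1}\Pi G^\top$ plus an independent matrix. So by (G1), with $G'$ fixed, dropping $M_0$ and replacing $\Sigma^{-1}$ with $\Pi/\sigma$ does not decrease the probability. We do the same on the other side, with $G$ fixed. Removing the conditioning gives
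$$\Pr(\mathcal E)\le\Pr\Big(\frac{\operatorname{diag}(Z,0)}{\sigma\sigma'}\in\mathcal C\Big),\tag{4}$$
where $Z$ is the north-west $d\times d$ block of $G^\top G'$.

For $C_0$ large, each of the following fails with probability at most $Ce^{-8r}$.

* $\|Z\|_F\ge d\sqrt r/12$, by Lemma 6 with $B=I_r$.
* $\sigma,\sigma'\le Cd/\sqrt r$, by (G4) with $l=2d$. Indeed, $V_S$ is a submatrix of a $k\times k$ Gaussian matrix, and $r-d+1=k+1-2d$.
* The subspaces $\mathcal L,\mathcal L'$ of Lemma 9 are $(\lceil\eta k\rceil,\kappa)$-spread, by Lemma 8. They have dimension $2d$, and they are uniformly distributed by rotation invariance.

When all three hold, Lemma 9 shows that the event on the right of (4) requires $t\ge c\,r\cdot d\sqrt r\cdot r/d^2=c\,r^{5/2}/d$. Taking $c_0<c$ completes the proof. ∎

Theorems 5 and 10 give the lower bounds of Theorem 1.

## 4. Low rank

### 4.1. A lower bound

A matrix of low rank can be dense, so enumerating supports no longer helps. Instead, we discretize $H$ by Maurey's empirical method [18], and compare the size of the resulting net with a small-ball probability, as in [19]. The logarithm is of the same kind as in the width estimates of [13].

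**Theorem 11.** For $r\le k\le r^2$, there is an orthogonal projection $A$ of rank $r$ and order $4k$ such that every generalized inverse of rank at most $k$ satisfies
$$\|H\|_1\ge\frac{c\,r}{\sqrt{k\ln(2k/r)}}\,z(A).$$

*Proof.* We may assume that $r$ is large. Put
$$N:=4k,\quad p:=\lfloor r/2\rfloor,\quad\lambda:=\ln(2k/r),\quad m:=\lceil p^2/\lambda\rceil,\quad t:=\delta\sqrt{mk},$$
where $\delta:=e^{-23}/16$. Let $V$ be an $N\times r$ Gaussian matrix and $A:=V(V^\top V)^{-1}V^\top$. Then $z(A)\le\|I\|_1=N$. Let $X$ and $Y$ be disjoint groups of $p$ columns of $V$. By (1), every generalized inverse satisfies $X^\top(I-H)Y=0$.

Let $\mathcal N$ be the set of averages of $m$ matrices from $\{0,\pm te_ie_j^\top\}$. Using $N=2re^\lambda$, $r\le3p$ and $\lambda\ge\ln2$, we have
$$|\mathcal N|\le\binom{2N^2+m}{m}\le\big(e(1+72\lambda e^{2\lambda})\big)^m\le e^{11\lambda m}\le e^{22p^2}.$$
With positive probability, both of the following hold.

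(i) All rows of $X$ and $Y$ have squared norm at most $2p$. This fails with probability at most $2Ne^{-p/8}$.

(ii) Every $\hat H\in\mathcal N$ with $\sigma_{2k}(I-\hat H)\ge\frac12$ satisfies $\|X^\top(I-\hat H)Y\|_F>2\delta p\sqrt{2k}$. By Lemma 6, this fails with probability at most $e^{22p^2}(16\delta)^{p^2}=e^{-p^2}$.

Fix such a $V$. Suppose that $H$ is a generalized inverse with rank at most $k$ and $\|H\|_1\le t$. Then $H$ is the mean of a distribution on $\{0,\pm te_ie_j^\top\}$. The average $\hat H$ of $m$ independent draws satisfies $\mathbb E\|\hat H-H\|_F^2\le t^2/m$ and, by (i), $\mathbb E\|X^\top(\hat H-H)Y\|_F^2\le4p^2t^2/m$. So some $\hat H\in\mathcal N$ has
$$\|\hat H-H\|_F^2\le2\delta^2k,\qquad\|X^\top(I-\hat H)Y\|_F^2=\|X^\top(\hat H-H)Y\|_F^2\le8\delta^2p^2k.$$
The matrix $I-H$ is the identity on $\ker H$, so $\sigma_{3k}(I-H)\ge1$. Also $\sigma_{k+1}(\hat H-H)\le\frac12$. Weyl's inequality gives $\sigma_{2k}(I-\hat H)\ge\frac12$, contradicting (ii).

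Hence $\|H\|_1/z(A)>t/N\ge\delta r/(12\sqrt{k\lambda})$. ∎

### 4.2. Approximation

Next, we improve Theorem 4(b) by a factor of order $\sqrt{\ln(k/r)}$ when $k/r$ is moderately large. By Theorem 5, the resulting inverses cannot in general be $k$-block.

We return to the setting of Section 2. Define the norm
$$\|v\|_X:=\min\Big\{\|\alpha\|_1:\sum\alpha_lx_l=v\Big\},$$
and define $\|\cdot\|_Y$ likewise. Because $v=\sum w_l(x_l^\top v)x_l$, we have $\|v\|_X\le|v|$. Let
$$\nu_k(E):=\inf\Big\{\sum_{i=1}^k\|a_i\|_X\|b_i\|_Y:\ E=\sum_{i=1}^ka_ib_i^\top\Big\}.$$
This is a nuclear norm with a restricted number of terms (compare [17]). Each such decomposition gives a representation of $E$ with rank at most $k$ and 1-norm at most its cost. So it suffices to bound $\nu_k(\Theta)$. Note that $\nu_{k+k'}(E+E')\le\nu_k(E)+\nu_{k'}(E')$.

We regard $(x,y)$ as a random pair on $(\Omega,w)$. We may *reweight*: multiply the probabilities by a positive density $h$, and divide all random vectors by $\sqrt h$, keeping the two norms fixed. This preserves all expectations that are homogeneous of degree two. Taking $h\propto1+|x|^2/r$, we get
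$$\mathbb Exx^\top=\mathbb Eyy^\top=I,\quad\mathbb Exy^\top=\Theta,\quad\mathbb E\|x\|_X^2\le1,\quad\mathbb E\|y\|_Y^2\le1,\quad|x|^2\le2r.$$

For $\Sigma\succeq0$, let $\gamma(\Sigma):=\mathbb E\|\Sigma^{1/2}g\|_X$, where $g$ is a standard Gaussian vector. The function $\gamma$ is monotone in the semidefinite order and subadditive, and $\gamma(\Sigma)\le\sqrt{\operatorname{trace}\Sigma}$.

We first split off a cheap low-rank part of $x$, so that the remainder beats this last bound by a factor of order $\tau$. The potential argument is in the spirit of weak regularity [12].

**Lemma 12.** Let $\tau\ge2$ be an integer, and let $\Lambda:=\exp(2\tau^{11})$. There are a random vector $u$ on $\Omega$ and an $m\le2\tau^{13}e^{2\tau^2}r$ such that, with $\Sigma:=\mathbb Euu^\top$,
$$\nu_m\big(\mathbb E(x-u)y^\top\big)\le\Lambda,\quad\mathbb E\|u\|_X^2\le\Lambda^2,\quad\Sigma\preceq I,\quad\gamma(\Sigma)\le7\sqrt r/\tau.$$

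*Proof.* Operators on $L^2(\Omega)$ act on random vectors coordinatewise. Starting from 0, we build an operator $\mathcal M:h\mapsto\sum_jf_j\,\mathbb E[f_jh]$, where $\mathbb Ef_j^2=1$ and $f_j$ has support $J_j$. A point is *frozen* once it lies in $\Delta:=2\tau^{11}$ of the $J_j$. At each stage, put
$$\mathcal R:=(I+\mathcal M)^{-1},\quad T:=\mathbb E[(\mathcal Rx)x^\top],\quad v:=(T+\tau^{-2}I)^{-1/2}\mathcal Rx.$$
Then $0\preceq T\preceq I$. Also $\mathbb Evv^\top\preceq I$, because $\mathcal R^2\preceq\mathcal R$.

Let $\epsilon:=\tau^{-4}e^{-2\tau^2}$. Suppose that for some unit vector $\theta$, the set $J$ of unfrozen points with $|\theta^\top v|\ge\tau^{-4}\sqrt r$ has probability at least $\epsilon/r$. Then we append $f:=\operatorname{sign}(\theta^\top v)1_J/\sqrt{\Pr(J)}$. By the Sherman–Morrison formula, this multiplies $\det(T+\tau^{-2}I)$ by
$$1-\frac{|\mathbb E[fv]|^2}{1+\mathbb E[f\,\mathcal Rf]}\le\exp\Big(-\frac{r\Pr(J)}{2\tau^8}\Big).$$
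The logarithm of this determinant stays in an interval of length $r\ln(1+\tau^2)\le r\tau$. So $\sum_j\Pr(J_j)\le2\tau^9$. Therefore the process stops after $m\le2\tau^9r/\epsilon$ steps, and the frozen set has probability at most $\tau^{-2}$.

With the final $\mathcal M$, let $u:=e^{-\mathcal M}x$. No point lies in more than $\Delta$ supports, so Cauchy–Schwarz gives
$$\sum_j\mathbb E|f_jh|\ \mathbb E|f_jh'|\le\Delta(\mathbb Eh^2)^{1/2}(\mathbb Eh'^2)^{1/2}\tag{5}$$
for all scalar functions $h,h'$. Hence $\mathcal M$ has norm at most $\Delta$ with respect to $(\mathbb E\|\cdot\|_X^2)^{1/2}$. By the exponential series, $\mathbb E\|u\|_X^2\le\Lambda^2$, and $x-u=\mathcal M\zeta$ for some $\zeta$ with $\mathbb E\|\zeta\|_X^2\le(\Lambda/\Delta)^2$. Thus
$$\mathbb E(x-u)y^\top=\sum_j\mathbb E[f_j\zeta]\,\mathbb E[f_jy]^\top,$$
and this decomposition costs at most $\Lambda$, by (5). Also $\Sigma\preceq T\preceq I$, because $e^{-2\mathcal M}\preceq\mathcal R$.

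It remains to bound $\gamma(T)$. The matrix $S:=\mathbb Exv^\top=T(T+\tau^{-2}I)^{-1/2}$ satisfies $T\preceq SS^\top+\tau^{-2}I$. So it suffices to show that $\mathbb E\|Sg\|_X\le6\sqrt r/\tau$.

Let $\chi$ be the indicator of the unfrozen points with $\sqrt r/\tau\le|v|\le\tau\sqrt r$, and let $S_0:=\mathbb E[\chi xv^\top]$. Bessel's inequality gives $\|\mathbb Eab^\top\|_F^2\le\mathbb E|a|^2$ whenever $\mathbb Ebb^\top\preceq I$. The points that are frozen or have $|v|>\tau\sqrt r$ have total probability at most $2\tau^{-2}$; on them we use $|x|^2\le2r$. On the other omitted points we use $|v|<\sqrt r/\tau$. This gives
$$\|S-S_0\|_F\le3\sqrt r/\tau.\tag{6}$$

Let $\psi(s):=\tau^{-1}e^{-\tau^2/2}\sinh(\tau s)$. For jointly normal standard variables $\xi,\xi'$ with correlation $\varrho$, direct integration gives $\mathbb E|\psi(\xi)|\le1/\tau$ and
$$\mathbb E(\psi(\xi)-\xi)(\psi(\xi')-\xi')=\phi(\varrho):=\tau^{-2}\sinh(\tau^2\varrho)-\varrho.$$
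Define $a(g):=\mathbb E_\Omega[\chi\,|v|\,\psi(v^\top g/|v|)\,x]$. Then
$$\mathbb E_g\|a(g)\|_X\le\mathbb E\big[|v|\,\|x\|_X\big]/\tau\le\sqrt r/\tau.\tag{7}$$
Let primes denote an independent point of $\Omega$, and let $\varrho$ be the cosine of the angle between $v$ and $v'$. Then
$$\mathbb E_g|a(g)-S_0g|^2=\mathbb E[(x^\top x')\,\Phi],\qquad\Phi:=\chi\chi'|v||v'|\phi(\varrho).$$

Consider pairs with $\chi\chi'=1$. If $|v^\top v'|/|v|<\tau^{-4}\sqrt r$, then $|\varrho|\le\tau^{-3}$. So $|\phi(\varrho)|\le\tau^4|\varrho|^3\le|\varrho|/\tau^2$, and $|\Phi|\le|v^\top v'|/\tau^2$. By the stopping rule, the remaining pairs have probability at most $\epsilon/r$, and for them $|\Phi|\le re^{\tau^2}$.

Because $\mathbb E(v^\top v')^2\le r$, we get $\mathbb E\Phi^2\le2r/\tau^4$. Because $\mathbb E(x^\top x')^2=r$, Cauchy–Schwarz gives $\mathbb E_g|a(g)-S_0g|\le2\sqrt r/\tau$. Combining this with (6) and (7) yields $\mathbb E\|Sg\|_X\le6\sqrt r/\tau$. ∎

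We treat the remainder by sampling. Each sampled term is a product of two random sums, which lets us compare the sampling error with a Gaussian vector of covariance $\Sigma$.

**Lemma 13.** Let $u$ be as in Lemma 12, let $n\ge\tau^4r$ be an integer, and let $R:=\lceil\Lambda\tau\sqrt{n/r}\,\rceil$. Then
$$\nu_{n+2r}(\mathbb Euy^\top)\le\Lambda R^{\tau^2}+\frac{Cr}{\tau\sqrt n}.$$

*Proof.* Lemma 3(a), with $B=I$, gives $b_1,\dots,b_{2r}$ with $\|b_i\|_Y\le1$ and $\operatorname{trace}(\Gamma^{-1})\le2$. The vectors $d_i:=\Gamma^{-1}b_i$ satisfy $\sum d_ib_i^\top=I$ and $\sum|d_i|\le2\sqrt r$. Let $\theta$ equal $d_i/|d_i|$ with probability proportional to $|d_i|$. For every matrix $E$,
$$\nu_{2r}(E)\le\sum_i\|Ed_i\|_X\le2\sqrt r\ \mathbb E_\theta\|E\theta\|_X.\tag{8}$$

Reweight with $h\propto1+|u|^2/r$, so that $|u|^2\le2r$, and multiply $(u,y)$ by a common random sign. With $\theta$ independent of $y$, the variable $\eta:=y^\top\theta$ has second moment 1 for every $\theta$. So for some $s\in\{R,R^2,\dots,R^{\tau^2}\}$,
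$$\mathbb E\big[\eta^2\,1_{s<|\eta|\le Rs}\big]\le\tau^{-2}.\tag{9}$$
Take independent copies $(u_{lj},y_{lj})$, for $l\le n$ and $j\le s$. Put $\eta_{lj}:=y_{lj}^\top\theta$ and
$$Z:=\frac1{ns}\sum_l\Big(\sum_ju_{lj}\Big)\Big(\sum_jy_{lj}\Big)^\top,\qquad E:=Z-\mathbb Euy^\top.$$
Then $\mathbb E\,\nu_n(Z)\le s\Lambda$. By (8), it suffices to show that $\mathbb E\|E\theta\|_X\le C\omega$, where $\omega:=\tau^{-1}\sqrt{r/n}$. We have
$$E\theta=\frac1{ns}\sum_{l,j}(\eta_{lj}u_{lj}-\mathbb E[\eta u\mid\theta])+\frac1{ns}\sum_l\sum_{j\ne j'}\eta_{lj'}u_{lj}.$$
The first part has mean squared Euclidean norm at most $2r/(ns)\le2\omega^2$. The second part is four times the average, over all $J\subseteq\{1,\dots,s\}$, of
$$\frac1{ns}\sum_l\sum_{j\in J}\sum_{j'\notin J}\eta_{lj'}u_{lj}.\tag{10}$$
Given $J$ and $\theta$, the $u$'s and $\eta$'s in (10) are independent and symmetric. We split (10) into three sums, according to the size of $\eta_{lj'}$.

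*Terms with $|\eta|>Rs$.* By the triangle inequality, their sum has expected $X$-norm at most $s\Lambda/(Rs)\le\omega$.

*Terms with $s<|\eta|\le Rs$.* They are uncorrelated. By (9), their sum has mean squared Euclidean norm at most $r/(n\tau^2)=\omega^2$.

*Terms with $|\eta|\le s$.* Let $c_l:=s^{-1/2}\sum_{j'\notin J}\eta_{lj'}1_{|\eta_{lj'}|\le s}$. Then $\mathbb Ec_l^2\le1$ and $\mathbb Ec_l^4\le3+s\le4s$. The sum equals $\frac1{n\sqrt s}\sum_l\sum_{j\in J}c_lu_{lj}$. Multiply each $u_{lj}$ by an independent standard normal variable. By symmetry and Jensen's inequality, the expected $X$-norm of the original sum is at most
$$\sqrt{\frac{\pi}{2n}}\ \mathbb E\,\gamma(\hat\Sigma),\qquad\hat\Sigma:=\frac1{ns}\sum_l\sum_{j\in J}c_l^2u_{lj}u_{lj}^\top.$$
Given the $c_l$, the mean of $\hat\Sigma$ is $\alpha\Sigma$, for a scalar $\alpha\ge0$ with $\mathbb E\alpha\le1$. Moreover,
$$\mathbb E\|\hat\Sigma-\alpha\Sigma\|_F^2\le\frac{\mathbb Ec_1^4\ \mathbb E|u|^4}{ns}\le\frac{16r^2}{n}.$$
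So the positive part of $\hat\Sigma-\alpha\Sigma$ has expected trace at most $4r\sqrt{r/n}\le4r/\tau^2$. It follows that $\mathbb E\gamma(\hat\Sigma)\le\gamma(\Sigma)+2\sqrt r/\tau\le9\sqrt r/\tau$. So this sum also contributes at most $C\omega$. ∎

**Theorem 14.** For $r\le k\le r\exp((\ln r)^{1/7})$, we have $\rho(r,k)\le Cr/\sqrt{k\ln(2k/r)}$.

*Proof.* If $k/r$ is below an absolute constant, then Theorem 4(a) suffices. So assume that $k/r$, and hence $r$, is large. Take $\tau:=\lfloor\frac12\sqrt{\ln(k/r)}\rfloor$ and $n:=\lfloor k/2\rfloor$. Then $n\ge\tau^4r$. Because $e^{2\tau^2}\le\sqrt{k/r}$, we also have $m+n+2r\le k$. Lemmas 12 and 13 give
$$\nu_k(\Theta)\le\Lambda+\Lambda R^{\tau^2}+\frac{Cr}{\tau\sqrt n}.$$
The first two terms are $\exp(O(\tau^{13}))=\exp(O((\ln r)^{13/14}))=r^{o(1)}$. The last term is $r^{1/2-o(1)}$, so it dominates. ∎

Theorems 4, 11 and 14 together prove Theorem 2.

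## 5. Remarks

For nonnegative matrices of rank 2, a best $2\times2$ block is optimal [9]. In higher rank, even positivity gains only a constant factor. Indeed, for large $\lambda$, the matrix
$$A':=\begin{pmatrix}I&\mathbf 1\\0&1\end{pmatrix}\begin{pmatrix}A&0\\0&\lambda\end{pmatrix}\begin{pmatrix}I&0\\\mathbf 1^\top&1\end{pmatrix}$$
is entrywise positive, has rank $r+1$, and satisfies $z(A')\le4z(A)+1/\lambda$. The north-west block of any generalized inverse of $A'$ is a generalized inverse of $A$. So our lower bounds carry over to positive matrices, with the rank increased by one.

Two gaps remain. For $r\times r$ blocks, Theorems 4 and 10 give only $cr\le\beta(r,r)\le2r^{3/2}$. Closing this gap appears to be related to the conjecture of [8] on square submatrices with small inverses. Also, we do not know whether Theorem 14 extends to all $k\le r^{2-\epsilon}$.
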